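# Chirped nested rhythms let weakly coupled mean-field circuits approximate every pattern of coherence and signal transfer on a fixed anatomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase locking between brain rhythms is thought to reshape communication without changing the anatomy. Dumont and Gutkin showed, in an exact mean-field model, that two delay-coupled spiking circuits can lock into a state with a preferred direction of signal transfer. We ask which patterns of transfer one fixed network can support. We use the interneuronal version of their model, with separate excitatory and inhibitory synaptic time constants, on an arbitrary strongly connected anatomy with arbitrary delays.

For any given precision, we construct one set of circuit parameters for which, at sufficiently weak coupling, the coexisting phase-locked states approximate **every** effective connectivity matrix supported by the anatomy, up to a common gain. They also approximate every assignment of arrival phases to the individual projections. The states can be chosen stable whenever the target matrix is stable or nonnegative. Each circuit receives a small constant drive that does not depend on the target. No such drive is needed in a homogeneous all-to-all network, even at zero delay.

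The construction uses strong inhibition, fast excitatory synapses, nearly homogeneous interneurons, and a fast oscillation whose frequency drifts along a slow cycle. For a compact family of nondegenerate targets, $O(\delta^{-8D-13})$ fast cycles per slow cycle give precision $\delta$, where $D$ is the largest number of neighbours of a circuit. At the gain used, an exponent linear in the mean degree is necessary, and on sufficiently dense anatomies so is the frequency drift.

## Author summary

A network has many more connections than areas. If each area offers only one adjustable phase, it seems that oscillations can control only a few connections at a time. We prove that this limit disappears, in a mean-field model of weakly coupled spiking circuits, when a fast rhythm of drifting frequency is nested in a slow one. The coupling along every connection can then be set separately, to a prescribed precision, by the initial state alone. The price is a number of fast cycles that grows exponentially with the number of neighbours per area. The result concerns what the mechanism can do in principle, and the parameters are not fitted to cortex.

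## Introduction

Anatomical connections change slowly, while the demands placed on them change from moment to moment. The communication through coherence (CTC) hypothesis proposes that rhythms supply the missing flexibility. Inhibition opens periodic windows of excitability, and the effect of a projection depends on when its spikes arrive [1]. A known difficulty is that the arrival phases cannot be chosen independently. With a single rhythm, fixing the lag between two areas fixes the timing in both directions [2], and every loop adds a similar constraint.

Modelling studies have established that some flexibility remains. Small symmetric motifs have several locked states with different directions of information flow [3]. Kirst, Timme and Battaglia computed the routing pattern of a given locked state, and obtained many patterns by combining multistable modules [4]. Dumont and Gutkin [5] connected these ideas to spiking circuits, using an exact reduction [6] and the macroscopic phase-resetting curve (mPRC) [7]. They found that a delay can break the symmetry between two identical circuits, and they measured the resulting directionality with a global PRC. Delay-dependent locking has since been analysed on larger networks of neural masses [8].

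The converse problem is to realize prescribed patterns. One solution is to retune weights or frequencies [9]. The results closest to ours are those of Ashwin, Bick and Poignard [10], for phase oscillators whose coupling function vanishes on chosen intervals. They stably realize any directed graph containing a spanning diverging tree, with a coupling function designed for that graph. They also construct one function that produces all graphs at suitable phase configurations, which need not be locked. These works do not decide whether one neural circuit, with a fixed finite list of parameters, can support all patterns as coexisting locked states.

We prove that it can, to any given precision, for weak coupling and suitable parameters in the interneuronal circuit of [5] with two synaptic time constants. The result covers weighted and signed patterns as well as graphs. Inhomogeneous anatomies require a fixed adjustment of the constant drives.

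The mechanism is a nested rhythm. Such rhythms have been proposed as a basis for communication [11], and fast spikes are known to multiply the locked states of bursting cells [12]. Our additional ingredient is the *chirp*, the drift of the fast frequency along the slow cycle. It makes different projections sample different frequencies. Kronecker's equidistribution principle then allows $n-1$ phase differences to control all the projections between $n$ circuits.

We first describe the network, its rhythm and its phase equation. We then state the main theorem, its consequences for directionality, and bounds on its cost. All proofs are in the Method section.

## Results

### The Network and its Anatomy

Each circuit contains an excitatory (E) and an inhibitory (I) population of quadratic integrate-and-fire neurons. Their excitabilities are Lorentzian, with centre $\eta$ and half-width $\Delta$. In the reduction of [6], a population is described by $z=V+\mathrm i\pi r$, where $V$ is the mean voltage and $r>0$ the firing rate.

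We take the interneuronal (ING) configuration of [5]. The I-cells inhibit both local populations, and the E-cells project to the I-cells of other circuits. We scale out the membrane time constants and measure time in units of the inhibitory decay time. Circuit $j$ then obeys

$$
\begin{aligned}
\dot z_E&=z_E^2+\eta_E+\mathrm i\Delta_E-J_Es,\\
\dot z_I&=z_I^2+\eta_I+\mathrm i\Delta_I-J_Is+u,\\
\dot s&=-s+r_I,\\
\tau\dot u&=-u+\epsilon\Big[b_j+\sum_kK_{jk}\,r_E^{(k)}(t-d_{jk})\Big].
\end{aligned}\tag{1}
$$

The seven parameters $\eta_E,\eta_I,\Delta_E,\Delta_I,J_E,J_I,\tau$ are the same in all circuits. The constant drives $b_j$ are called *biases*. In [5] the two synaptic time constants are equal, whereas here their ratio $\tau$ is free.

An *anatomy* is a strongly connected directed graph on $n\ge2$ circuits, without self-connections, with weights $K_{jk}>0$ and delays $d_{jk}\ge0$. Its edge set is $\mathcal E$, and $jk\in\mathcal E$ is the projection from $k$ to $j$. We write $D$ for the largest number of neighbours of a circuit, regardless of direction. Distances are measured in the maximum norm, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.

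### Nested Rhythm and Phase-Resetting Curve

Suppose that the isolated circuit ($\epsilon=0$) has a linearly stable cycle $X$ of period $T$. Its mPRC $Z$ is the periodic solution of the adjoint equation with $Z\cdot\dot X=1$. Let $Z_V$ be its component along $V_I$, and let $\bar Z$ be the mean of $Z_V$. The interaction function is

$$
H(x)=\frac1T\int_0^TZ_V(t)\int_0^\infty\frac{e^{-t'/\tau}}{\tau}\,r_E(t+x-t')\,dt'\,dt.\tag{2}
$$

To describe the rhythm that we use, fix $T>0$ and a damping constant $g>0$. For $0<t<T$, set

$$
\kappa(t)=c_0\sqrt{2-e^{-t}},\qquad
\rho(t)=\rho_0\exp\Big(-g\int_0^t\frac{dt'}{\kappa(t')}\Big),
$$

$$
h(t,\alpha)=\kappa(t)\,\frac{1-\rho(t)^2}{1-2\rho(t)\cos\alpha+\rho(t)^2}.
$$

Here $c_0$ is fixed by $\int_0^T\kappa=\pi$. We extend these functions periodically and put $\Phi(t)=2\int_0^t\kappa$, so that $\Phi(T)=2\pi$.

**Proposition 1.** *There are $\rho_0\in(0,1)$ and $C_0$, depending only on $T$ and $g$, with the following property. For every large integer $M$, positive parameters can be chosen for which the isolated circuit has a linearly stable cycle of period $T$ with $\bar Z>0$. Moreover, both $R=\pi r_E/M$ and $R=\pi H/(M\bar Z)$ satisfy, for $t\notin T\mathbb Z$,*

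$$
\big|R(t)-h(t,M\Phi(t))\big|+\Big|\frac{R'(t)}M-2\kappa(t)\,\partial_\alpha h(t,M\Phi(t))\Big|\le\frac{C_0}M,
\qquad |R''(t)|\le C_0M^2.\tag{3}
$$

In these circuits the I-cells fire one volley per period, at $t\in T\mathbb Z$. Their mPRC is concentrated just before the volley. The E-rate performs $M$ fast cycles per period, with increasing frequency $2M\kappa(t)$. The fast phase $\alpha=0$ marks a peak and $\alpha=-\pi$ a trough.

### Phase equation

For phases $\phi\in\mathbb R^n$, write $x_{jk}(\phi)=\phi_k-\phi_j-d_{jk}$. The circuits have a common frequency to first order in $\epsilon$ when, for some $\Omega$,

$$
\bar Zb_j+\sum_kK_{jk}H(x_{jk}(\phi))=\Omega\qquad(j=1,\dots,n).\tag{4}
$$

The *effective connectivity* of a solution, and the associated Laplacian, are

$$
A_{jk}=K_{jk}H'(x_{jk}(\phi)),\qquad (L_A\xi)_j=\sum_kA_{jk}(\xi_k-\xi_j).
$$

The Laplacian acts on the space of phase differences $\mathcal V=\mathbb R^n/\mathbb R\mathbf 1$. We call $A\in\mathbb R^{\mathcal E}$ *nondegenerate* if $L_A$ is invertible on $\mathcal V$. We call it *stable* if all eigenvalues of $L_A$ on $\mathcal V$ have negative real part. Both conditions are open. By the Perron–Frobenius theorem, a matrix that is positive on all edges is stable.

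A *locking mode* is a solution of (4) with nondegenerate $A$. The mode is stable if $A$ is stable. The next statement shows that $A$ measures causal signal transfer in the full delay system.

**Proposition 2.** *For each locking mode and all small $\epsilon>0$, system (1) has a periodic solution in which circuit $j$ is at $X(\theta_j(t))+O(\epsilon)$. Here $\theta_j(t)=\nu t+\phi_j$ and $\nu=1+O(\epsilon)$.*

*For fixed $t>0$, the derivative of the state of circuit $j$ at time $t_1=t_0+t/\epsilon$ with respect to a displacement of circuit $k$ at time $t_0$ is*

$$
\big[e^{tL_A}\big]_{jk}\;\dot X(\theta_j(t_1))\,Z(\theta_k(t_0))^{\top}+o(1)\qquad(\epsilon\to0).\tag{5}
$$

*If the mode is stable, the solution is exponentially orbitally stable. Its global PRC for perturbations of circuit $k$ is then $\mu_kZ(\theta_k)+O(\epsilon)$, where $\mu^\top L_A=0$ and $\sum_k\mu_k=1$.*

This is a form of classical weak-coupling theory [13], and the weights $\mu_k$ appear in [14]. We include a proof to cover the delays and formula (5).

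### Locking modes

For the circuits of Proposition 1, the *arrival phase* on the edge $jk$ is

$$
\alpha_{jk}=M\Phi(x_{jk}(\phi))\in\mathbb T.
$$

It is the phase of the fast oscillation arriving from $k$ at the moment when the I-cells of $j$ fire. We can now state the main result.

**Theorem 1.** *Fix an anatomy, a period $T>0$ and a precision $\delta>0$. Fix reference phases $\phi^0$ with $x_{jk}(\phi^0)\notin T\mathbb Z$ on every edge. Then there are a circuit as in Proposition 1, biases $b_j\ge0$, a gain $c>0$, and finitely many locking modes, coexisting for all sufficiently small $\epsilon$, with the following properties.*

*(a) **Coherence.** For every $a\in\mathbb T^{\mathcal E}$, one of the modes has $|\alpha-a|\le\delta$. It can be chosen stable if $a\in[-\pi,0]^{\mathcal E}$.*

*(b) **Signal transfer.** For every $W\in[-1,1]^{\mathcal E}$, one of the modes has $|A/c-W|\le\delta$. It can be chosen stable if $W$ is stable or nonnegative.*

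*(c) **Slow lags.** All the modes have $|\phi-\phi^0|\le\delta$.*

*The biases are zero in each of the following cases:*

- *The sums $\sum_kK_{jk}$ are equal, all delays equal some $d\notin T\mathbb Z$, and $\phi^0=0$.*
- *The anatomy is all-to-all with equal weights and zero delays, and $\phi_j^0=jT/n$.*

No parameter depends on $a$ or $W$. The pattern is selected by the initial state. Since $T$ may be chosen larger than $d$, the two unbiased cases cover the homogeneous all-to-all network with any common delay $d\ge0$.

### Prescribed causal directionality

**Corollary.** *Given $0<\delta<1/2$, the network in Theorem 1 can be chosen so that the following hold.*

*(i) For every set $\mathcal S\subset\mathcal E$, a stable mode has $A_{jk}/c$ within $\delta$ of $1$ on $\mathcal S$ and within $\delta$ of $0$ elsewhere. In particular, at least $2^{|\mathcal E|}$ stable modes coexist.*

*(ii) For every $\mathcal S\subset\mathcal E$, a stable mode has arrival phases within $\delta$ of the peak on $\mathcal S$ and within $\delta$ of the trough elsewhere.*

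*(iii) Every probability vector is within $\delta$ of the global PRC weights $\mu$ of a stable mode.*

By (ii), reciprocal projections can deliver their peaks at the excitable phase in both directions, whatever their delays. By (iii), any circuit can be given almost exclusive control of the collective phase. By Theorem 1(c), this control can pass to another circuit with almost no change in the slow lags.

Consider two identical circuits with symmetric coupling and no delay. In-phase and anti-phase modes have $A_{12}=A_{21}$, whereas (i) gives a stable mode with $A_{12}\ne A_{21}$. Hence the necessity of a delay for symmetry breaking, reported in [5] for the parameters studied there, does not extend to all of model (1).

### The cost of flexibility

For an interaction function $H$ and a gain $c$, put $B=T\|H''\|_\infty/c$. This number measures how sensitively the effective connectivity depends on timing.

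**Theorem 2.** *Fix an anatomy, $T$ and $\phi^0$ as in Theorem 1, and a sufficiently large $g$. Let $\mathcal W\subset[-1,1]^{\mathcal E}$ be a compact set of nondegenerate matrices with positive volume. There is a constant $C$ such that the following hold for all small $\delta$.*

*(a) For every integer $M\ge C\delta^{-(8D+13)}$, the circuit of Proposition 1, with suitable biases and a gain for which $B\le CM$, has modes whose matrices $A/c$ come within $\delta$ of every point of $\mathcal W$.*

*(b) If any $T$-periodic $C^2$ interaction function has this approximation property at some gain, then*

$$
B\ge C^{-1}\delta^{\,1-|\mathcal E|/(n-1)}.
$$

*(c) Suppose that $|\mathcal E|>2(n-1)$. Consider interaction functions without chirp, in the sense that $H'(x)/c=F(x,2\pi Mx/T)+o(1)$ uniformly as $M\to\infty$, for a fixed Lipschitz function $F$ on $(0,T)\times\mathbb T$. If $\delta$ is small enough, depending also on $F$, the approximation property fails for all large $M$.*

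Suppose that every circuit has $D$ reciprocally connected neighbours. At the gain in (a), the number of fast cycles required then lies between the orders $\delta^{-(D-1)}$ and $\delta^{-(8D+13)}$. These exponents do not depend on the size of the network, although the constants may.

## Discussion

The CTC hypothesis asks how much of the communication between areas can be decided by their dynamics. For suitable parameters in model (1), every effective connectivity supported by the anatomy can be approximated, up to a common gain. Loops and delays impose no further constraint. The two directions of transfer found in [5] are replaced by a repertoire that contains every subgraph of the anatomy.

The proof assigns a role to each part of the rhythm. Strong inhibition makes the receiver sample its inputs once per slow cycle. The slow drift of the firing rate allows the circuits to agree on a common frequency. The drift of the fast frequency makes the projections separately adjustable. Theorem 2(c) shows that modulation of the fast amplitude cannot replace this last ingredient on dense anatomies. This suggests a function for phase–frequency coupling, and bears on the question about cross-frequency interactions raised at the end of [5].

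The construction is asymptotic. It uses many fast cycles, a shallow fast modulation at the sampled times, and very weak coupling. We give no estimate of the admissible coupling, of the basins of attraction, or of the tolerance to noise. Stability is proved for the reduced equations (1), and signal transfer means the linear response (5). Theorem 2(b) indicates that a rhythm with few fast cycles can control only a few projections per area independently. How large this number is at physiological parameters remains open.

## Method

### The Inhibitory Pacemaker

In this subsection we drop the index $I$ and treat $u$ as an external current. Put $s^0(t)=e^{-t}/(1-e^{-T})$ on $(0,T)$. For $J>0$, let $\eta^0>0$ and $\psi$ be the principal eigenvalue and eigenfunction of

$$
-\ddot\psi+Js^0\psi=\eta^0\psi,\qquad\psi(0)=\psi(T)=0,\qquad\int_0^T\psi^2=1.
$$

**Lemma 1.** *For small $\Delta>0$, one can choose $\eta=\eta(\Delta)\to\eta^0$ so that the $(z,s)$ system with $u=0$ has a linearly stable cycle of period $T$. As $\Delta\to0$, we have $s\to s^0$ and $Z_V\to c_J\psi^2$, boundedly and pointwise on $(0,T)$, with $c_J>0$. As $J\to\infty$, the measure $\psi^2dt$ tends to the point mass at $T$.*

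*Proof.* **The synchronous limit.** Consider one neuron $\dot v=v^2+\eta^0-Js+u$, where $\dot s=-s$ and $s$ increases by $1$ at each spike. Since $s^0(0^+)-s^0(T^-)=1$, the pair $v=-\dot\psi/\psi$, $s=s^0$ is a periodic solution for $u=0$.

A small extra current $I$ produces a variation satisfying $(\psi^2\delta v)^{\cdot}=\psi^2I$. If $p_m$ is the advance of spike $m$, integration between two spikes gives

$$
\dot\psi(T)^2p_{m+1}=\dot\psi(0)^2p_m+\int_0^T\psi^2I.
$$

Applying the same identity to the variation $\dot v$, for which $I=Js^0$, gives

$$
\psi(t)^2\dot v(t)=\dot\psi(0)^2+J\int_0^ts^0\psi^2>0.\tag{6}
$$

At $t=T$ this shows that $\lambda=\dot\psi(0)^2/\dot\psi(T)^2$ lies in $(0,1)$.

Write the variation of $s$ after spike $m$ as $-s^0\bar p_m$. Then

$$
p_{m+1}=\lambda p_m+(1-\lambda)\bar p_m+\dot\psi(T)^{-2}\int_0^T\psi^2u,\qquad
\bar p_{m+1}=(1-e^{-T})p_{m+1}+e^{-T}\bar p_m.
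$$

For $u=0$ this recursion is given by a positive stochastic matrix, with eigenvalues $1$ and $\lambda e^{-T}$. The cycle is therefore linearly stable. The lasting advance caused by $u$ is a positive multiple of $\int\psi^2u$, so the PRC is $c_J\psi^2$. In particular, the period has negative derivative with respect to $\eta$.

**Passage through the volley.** For $\Delta>0$, put $z=-\cot\Theta$ with $\Theta=\vartheta+\mathrm i\Delta y$ and $y>0$. One cycle corresponds to $\vartheta\in[-\pi/2,\pi/2]$. The volley occurs at $\vartheta=0$, which we take as the origin of time. Define

$$
q=\eta+\mathrm i\Delta-Js+u,\qquad N_\Delta=\pi^{-1}\arg\sin\Theta\in[0,1],\qquad\tilde s=s+N_\Delta.
$$

Direct differentiation gives

$$
\dot\Theta=1+(q-1)\sin^2\Theta,\qquad
\dot{\tilde s}=-s+\pi^{-1}\operatorname{Im}\big[(q-1)\sin\Theta\cos\Theta\big].
$$

The resulting expressions for $\dot\vartheta,\dot y,\dot{\tilde s}$ are smooth in $(\vartheta,y,s,u,\eta,\Delta)$, including at $\Delta=0$. The only singular dependence comes from substituting $s=\tilde s-N_\Delta$. For $y$ in a compact subset of $(0,\infty)$,

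$$
N_\Delta\to\mathbf 1_{\{\vartheta<0\}},\qquad
|\partial_yN_\Delta|\le\frac{\Delta}{\pi}|\cot\Theta|\le\frac{C\Delta}{|\vartheta|+\Delta}.\tag{7}
$$

At $\Delta=0$ we recover the single neuron, with $v=-\cot\vartheta$, together with

$$
\dot y=(q-1)\sin(2\vartheta)\,y+\sin^2\vartheta.
$$

This equation does not feed back on the others. Its homogeneous part is the variational equation of $\vartheta$ with frozen input, whose multiplier is $\lambda$. It therefore has a strictly positive periodic solution. The limiting return map in $(y,s)$ has a fixed point with multipliers $\lambda$ and $\lambda e^{-T}$.

Take a thin tube around this limiting trajectory. For small $\Delta$, the speed $\dot\vartheta$ is bounded below in the tube. Near $\vartheta=0$ it is close to $1$, and elsewhere the bound follows from (6). We can thus use $\vartheta$ as the independent variable.

By (7), the vector field for $(y,\tilde s,t)$ and its first derivatives in $(y,\tilde s,u,\eta)$ are uniformly bounded. They converge uniformly outside every neighbourhood of $\vartheta=0$. Gronwall's inequality gives uniform convergence of the flows and of their linearizations. Hence the return map $\mathcal P$ and the return time $\mathcal T$ converge in $C^1$, and the stable fixed point persists. The limiting period is strictly decreasing in $\eta$ near $\eta^0$, so the intermediate value theorem supplies $\eta(\Delta)$ with period exactly $T$.

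The gradient of the asymptotic phase on the section is $-\mathcal T'(I-\mathcal P')^{-1}$, which also converges. By variation of constants, $Z_V$ is obtained from this gradient, the linearized flow of $(y,\tilde s,t)$, the $u$-derivative of the vector field, and the factor $\dot\vartheta$. Each is bounded and converges for $\vartheta\ne0$. This proves the convergence of $Z_V$. The convergence of $s$ follows from (7).

**Concentration.** The Rayleigh principle gives $\int s^0\psi^2\le\eta^0/J$. Test functions supported near $T$ give $\limsup_{J\to\infty}\eta^0/J\le s^0(T^-)$. Since $s^0$ is strictly decreasing, $\psi^2dt$ concentrates at $T$. ∎

### The Excitatory Chirp

*Proof of Proposition 1.* For any bounded $T$-periodic $s$, the E-equation has a unique $T$-periodic solution in the upper half-plane, and this solution is linearly stable. To see this, write $z_E=-\dot\varphi/\varphi$. Then

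$$
\ddot\varphi=-(\eta_E+\mathrm i\Delta_E-J_Es)\varphi,\qquad
\frac d{dt}\operatorname{Im}(-\dot\varphi\bar\varphi)=\Delta_E|\varphi|^2.
$$

The period map is thus a Möbius transformation that sends the closed upper half-plane, including infinity, into the open one. The Schwarz–Pick lemma gives the claim.

The linear equation also shows that the periodic solution converges uniformly when $s$ converges in $L^1$. Since $\dot r_E=\Delta_E/\pi+2r_EV_E$, the rate then converges in $C^1$. The isolated circuit is the cascade $u\to(z_I,s)\to z_E$, so Lemma 1 gives it a linearly stable cycle.

Now choose

$$
\eta_E=2c_0^2M^2,\qquad J_E=c_0^2(1-e^{-T})M^2,\qquad\Delta_E=gM,
$$

and first take $s=s^0$. The variable $\zeta=z_E/M$ obeys $\dot\zeta=M(\zeta^2+\kappa^2)+\mathrm ig$. Put $\zeta=\mathrm i\kappa(1+w)/(1-w)$, so that $|w|<1$. On $(0,T)$,

$$
\dot w=\Big(2\mathrm iM\kappa-\frac g\kappa\Big)w+f_-+f_+w^2,\qquad f_\pm=\frac{g\pm\dot\kappa}{2\kappa}.\tag{8}
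$$

The corrected variable $\tilde w=w+(f_--f_+w^2)/(2\mathrm iM\kappa)$ satisfies

$$
\dot{\tilde w}=(2\mathrm iM\kappa-g/\kappa)\tilde w+O(1/M).
$$

Consequently,

$$
w(t)=w(0^+)\exp\Big(\mathrm iM\Phi(t)-g\int_0^t\kappa^{-1}\Big)+O(1/M).
$$

Since $M$ is an integer, $w(T^-)=q_0w(0^+)+O(1/M)$, where $q_0=\exp(-g\int_0^T\kappa^{-1})<1$. Continuity and periodicity of $\zeta$ require

$$
w(0^+)=\frac{w(T^-)+\beta}{1+\beta w(T^-)},\qquad
\beta=\frac{\kappa(T^-)-\kappa(0^+)}{\kappa(T^-)+\kappa(0^+)}\in(0,1).
$$

Thus $w(0^+)$ solves $\beta q_0w^2+(1-q_0)w-\beta=O(1/M)$. This polynomial has a root $\rho_0\in(0,1)$, and its other root is $-1/(q_0\rho_0)<-1$. Since $|w|<1$, we conclude that

$$
w(t)=\rho(t)e^{\mathrm iM\Phi(t)}+O(1/M).
$$

Together with (8), this proves the first estimate in (3) for $R^0=\operatorname{Im}\zeta$.

Keep $M$ fixed. The function $R^0$ is periodic and $C^1$. By Lemma 1, for large $J_I$ the average $\int_0^T\psi(t)^2R^0(t+x)\,dt$ is within $1/M$ of $R^0(x)$ in $C^1$. Fix such a $J_I$, and let $\Delta_I,\tau\to0$. By Lemma 1 and (2), $\bar Z$ becomes positive and $\pi H/(M\bar Z)$ tends to this average in $C^1$. Also $\pi r_E/M\to R^0$ in $C^1$. Small positive $\Delta_I$ and $\tau$ therefore give the first estimate in (3) for both functions.

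For the actual circuit, $\zeta=O(1)$, $\dot\zeta=O(M)$ and $(\operatorname{Im}\zeta)''=2M\operatorname{Im}(\zeta\dot\zeta)=O(M^2)$. The same bound passes to $\pi H/(M\bar Z)$, because $\int|Z_V|\le2\int Z_V$ for small $\Delta_I$. ∎

### Weakly Coupled Circuits

*Proof of Proposition 2.* Write (1) as

$$
\dot Y_j=f(Y_j)+\epsilon\,\mathbf e\Big[b_j+\sum_kK_{jk}\,r_E\big(Y_k(t-d_{jk})\big)\Big].
$$

Here $\mathbf e$ has the single nonzero component $1/\tau$ along $u$, and $r_E$ is a linear coordinate. The adjoint equation gives

$$
Z(t)\cdot\mathbf e=\int_0^\infty\tau^{-1}e^{-t'/\tau}Z_V(t+t')\,dt'.
$$

So $\bar Z$ and $H(x)$ are the means of $Z(t)\cdot\mathbf e$ and of $(Z(t)\cdot\mathbf e)\,r_E(t+x)$.

**Existence.** Put $\nu=1+\epsilon\Omega$, $\theta=\nu t$, $X_j=X(\theta+\phi_j)$ and $Z_j=Z(\theta+\phi_j)$. We seek $Y_j=X_j+\epsilon y_j(\theta)$ with $y_j$ of period $T$. The equations become

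$$
y_j'-f'(X_j)y_j=\mathbf e\Big[b_j+\sum_kK_{jk}\,r_E\big(X_k(\theta-d_{jk})\big)\Big]-\Omega X_j'+\epsilon\mathcal R_j.
$$

The remainder is continuous in $(\phi,\Omega)$. As a map of $y$ from $C^1$ to $C^0$, it is bounded and Lipschitz on bounded sets, uniformly in small $\epsilon$.

The operator on the left has a bounded right inverse on the periodic functions orthogonal to $Z_j$. The contraction principle solves the equations projected onto these functions, with a solution that is continuous in $(\phi,\Omega)$. The remaining $n$ scalar conditions are (4), up to a continuous error $O(\epsilon)$.

With $\phi_1$ fixed, nondegeneracy says that (4) has an invertible Jacobian in $(\phi_2,\dots,\phi_n,\Omega)$. Brouwer degree then gives a solution within $O(\epsilon)$ of the locking mode.

**Linear response.** Let $U_\epsilon$ be the period map of the variational equation in the time $\theta$. It acts on continuous histories of length $1+\max d_{jk}$. By Gronwall's inequality, $U_\epsilon=U_0+O(\epsilon)$ in operator norm.

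The uncoupled map $U_0$ has the semisimple eigenvalue $1$ with multiplicity $n$. Its eigenvectors $v_k$ equal $X_k'$ in circuit $k$ and zero elsewhere. The dual functionals are $v_j^*(\xi)=Z_j(0)\cdot\xi_j(0)$. The rest of the spectrum lies in a disc of radius less than one.

The spectral projection therefore persists as $\Pi_\epsilon=\Pi_0+O(\epsilon)$, and the complementary part decays exponentially, uniformly in $\epsilon$. Let $N$ be the matrix of $U_\epsilon$ in the basis $\Pi_\epsilon v_k$. Since $v_j^*U_0=v_j^*$,

$$
(N-I)_{jk}=v_j^*(U_\epsilon-U_0)v_k+O(\epsilon^2).
$$

For $j\ne k$, the solution $\xi$ with history $v_k$ has $\xi_j=O(\epsilon)$, and

$$
(Z_j\cdot\xi_j)'=\epsilon K_{jk}(Z_j\cdot\mathbf e)\,r_E\big(X_k'(\theta-d_{jk})\big)+O(\epsilon^2).
$$

Integration gives $N_{jk}=\epsilon TA_{jk}+O(\epsilon^2)$. The derivative of the periodic solution is fixed by $U_\epsilon$ and has coordinates $\mathbf 1+O(\epsilon)$. Hence $(N-I)\mathbf 1=O(\epsilon^2)$, which determines the diagonal:

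$$
N=I+\epsilon TL_A+O(\epsilon^2).
$$

After a bounded time, a displacement $p$ of circuit $k$ produces a continuous history. Its $k$th coordinate is $Z_k\cdot p$ and its other coordinates vanish, up to $O(\epsilon|p|)$. Since $N^m\to e^{tL_A}$ when $m\epsilon T\to t$, formula (5) follows.

If $A$ is stable, then $1$ is a simple multiplier and all the others lie inside the unit circle. This implies exponential orbital stability with asymptotic phase [15, Chapter 10]. Finally, $\lim_{m\to\infty}N^m=\mathbf 1\mu^\top+O(\epsilon)$, which gives the global PRC. ∎

### Slow Phases

From now on $R=\pi H/(M\bar Z)$. We choose the biases $b_j=M\hat b_j/\pi$, where

$$
\hat b_j=\max_l\sum_kK_{lk}\,\kappa(x_{lk}(\phi^0))-\sum_kK_{jk}\,\kappa(x_{jk}(\phi^0)).
$$

They vanish in the two cases listed in Theorem 1. The locking equation (4) becomes

$$
\Big(\hat b_j+\sum_kK_{jk}R(x_{jk}(\phi))\Big)_j=0\quad\text{in }\mathcal V.\tag{9}
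$$

We first treat the arrival phases as free parameters $a\in\mathbb T^{\mathcal E}$, and solve

$$
\Big(\hat b_j+\sum_kK_{jk}\,h(x_{jk}(\phi),a_{jk})\Big)_j=0\quad\text{in }\mathcal V.\tag{10}
$$

If $h$ is replaced by $\kappa$, then $\phi^0$ is a solution. Its Jacobian is the Laplacian of the positive weights $K_{jk}\kappa'(x_{jk}(\phi^0))$, so it is invertible on $\mathcal V$.

Near $\phi^0$, all the $x_{jk}$ stay away from $T\mathbb Z$. There $\rho$ and $\rho'$ tend to zero as $g\to\infty$. Thus $h\to\kappa$ and $\partial_th\to\kappa'$, uniformly in $a$. For large $g$, the inverse function theorem gives a unique solution $\phi^1(a)$ of (10) in a fixed small ball around $\phi^0$. It is real analytic in $a$, and it tends uniformly to $\phi^0$ as $g\to\infty$.

Fix such a $g$. With $x=x_{jk}(\phi^1(a))$, define

$$
\mathcal A(a)_{jk}=2K_{jk}\kappa(x)\,\partial_\alpha h(x,a_{jk})
=-\frac{4K_{jk}\kappa^2\rho(1-\rho^2)\sin a_{jk}}{(1-2\rho\cos a_{jk}+\rho^2)^2}.\tag{11}
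$$

We call $a$ *regular* if $\mathcal A(a)$ is nondegenerate. Formula (11) has three consequences.

1. On $(-\pi,0)^{\mathcal E}$, the matrix $\mathcal A(a)$ is positive on all edges, hence stable.
2. We have $\mathcal A(0)=0$, and $\mathcal A'(0)$ is diagonal and invertible. So $\mathcal A$ has a continuous local inverse on a cube $[-\sigma,\sigma]^{\mathcal E}$ with $\sigma>0$.
3. Regular points are dense. Indeed, the determinant of $L_{\mathcal A(a)}$ on $\mathcal V$ is analytic on the connected torus, and by the first point it is not identically zero.

### Fast Phases

We now show that the actual arrival phases can be matched to $a$.

**Lemma 2.** *Let $\mathcal C$ be a compact set of regular points. For all small $\ell>0$, all integers $M\ge\ell^{-8D-13}$ and all $a\in\mathcal C$, equation (9) has a solution $\phi$ with*

$$
|\phi-\phi^1(a)|\le C\ell,\qquad|\alpha-a|\le C\ell,\qquad
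\Big|\frac{\pi A}{M^2\bar Z}-\mathcal A(a)\Big|\le C\ell.
$$

*The constant $C$ does not depend on $\ell$, $M$ or $a$.*

*Proof.* Set

$$
Q=\ell^{-1-1/(2D)},\qquad\gamma=\ell^{4D+5},\qquad S=\frac1{\gamma\ell}.
$$

Then $S^2/M\le\ell$.

Let $\mathcal E_j$ be the set of edges, in either direction, between $j$ and its neighbours $k<j$. These sets partition $\mathcal E$, and $|\mathcal E_j|\le2D$. Define the frequency vector $\omega^j(\phi)\in\mathbb R^{\mathcal E_j}$ by

$$
\omega^j_{jk}=-2\kappa(x_{jk}),\qquad\omega^j_{kj}=2\kappa(x_{kj}).
$$

**Step 1: removing resonances.** We find $\phi^2$ within $\ell$ of $\phi^1(a)$ such that

$$
|m\cdot\omega^j(\phi^2)|\ge\gamma\quad\text{for all }j\text{ and all }m\in\mathbb Z^{\mathcal E_j}\text{ with }0<|m|\le Q.\tag{12}
$$

Choose the coordinates in the order $n,n-1,\dots,1$. Assign the condition $(j,m)$ to the smallest $k$ with $(m_{jk},m_{kj})\ne(0,0)$, giving absent edges the coefficient zero. When $\phi_k$ is chosen, all other coordinates in this condition are already fixed.

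As a function of $\phi_k$, the quantity $G=m\cdot\omega^j$ satisfies

$$
G'=-2\big[m_{jk}\kappa'(x_{jk})+m_{kj}\kappa'(x_{kj})\big],\qquad
G''=-2\big[m_{jk}\kappa''(x_{jk})-m_{kj}\kappa''(x_{kj})\big].
$$

Both $\kappa'$ and $-\kappa''$ are bounded below by a positive constant on $(0,T)$. If $m_{jk}m_{kj}\ge0$, then $|G'|$ is uniformly bounded below. Otherwise $|G''|$ is. In either case the set where $|G|<\gamma$ has length at most $C\sqrt\gamma$.

At most $D(2Q+1)^{2D}\le C\ell^{-2D-1}$ conditions are assigned to $k$. Together they exclude a length of at most $C\ell^{3/2}$ from an interval of length $2\ell$. An admissible choice therefore exists.

**Step 2: setting the arrival phases.** We claim that, for any $\alpha^*\in\mathbb T^{\mathcal E_j}$, the segment $\{\alpha^*+t\omega^j:|t|\le S\}$ comes within $\ell$ of zero. We use the usual Fourier argument for filling times of linear flows, as in [16].

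Let $\chi\ge0$ be smooth and even, with support in $[-1,1]$ and integral one. By Poisson summation,

$$
P(\alpha)=\sum_m\hat P_me^{\mathrm im\cdot\alpha},\qquad\hat P_m=\prod_{e\in\mathcal E_j}\hat\chi(\ell m_e),
$$

is supported within $\ell$ of zero. We have

$$
\int P(\alpha^*+St\omega^j)\chi(t)\,dt=\sum_m\hat P_m\,e^{\mathrm im\cdot\alpha^*}\,\hat\chi(S\,m\cdot\omega^j).
$$

The term $m=0$ equals one. For $0<|m|\le Q$, condition (12) gives $|S\,m\cdot\omega^j|\ge1/\ell$. Since $\hat\chi$ decays faster than any power, these terms total $O(Q^{2D}\ell^p)$ for every $p$. The terms with $|m|>Q$ total $O(Q^{2D}(\ell Q)^{-p})$ for every $p>2D$. For large $p$, both errors tend to zero with $\ell$. The integral is therefore nonzero, which proves the claim.

Now put $\phi_j^3=\phi_j^2+t_j/M$ with $|t_j|\le S$. Taylor's formula gives

$$
M\Phi(x_{jk}(\phi^3))=M\Phi(x_{jk}(\phi^2))+2\kappa(x_{jk}(\phi^2))(t_k-t_j)+O(S^2/M).
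$$

Choose $t_1,\dots,t_n$ in this order. By the claim, $t_j$ can bring the affine part of this expression within $\ell$ of $a$ on all of $\mathcal E_j$. Later choices do not affect these edges. Thus $\phi^3=\phi^1(a)+O(\ell)$, and all its arrival phases equal $a+O(\ell)$.

**Step 3: locking exactly.** Let $\mathcal F(\xi)$ be the left side of (9) at $\phi^3+\xi/M$, for $\xi\in\mathcal V$. By (3), (10) and (11),

$$
\mathcal F(0)=O(\ell),\qquad\mathcal F'(\xi)=L_{\mathcal A(a)}+O(\ell+|\xi|)\quad(|\xi|\le1).
$$

The inverse of $L_{\mathcal A(a)}$ is bounded on $\mathcal C$. For small $\ell$, the map $\xi\mapsto\xi-L_{\mathcal A(a)}^{-1}\mathcal F(\xi)$ is therefore a contraction of a ball of radius $C\ell$. Its fixed point solves (9) and changes the arrival phases by $O(\ell)$. The estimate for $A$ follows from (3). ∎

### Realization of the Patterns

*Proof of Theorem 1.* Choose $g$ so large that $|\phi^1(a)-\phi^0|\le\delta/2$ for all $a$. Let $\mathcal C$ be a finite set of regular points containing:

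- a $\delta/2$-net of $\mathbb T^{\mathcal E}$;
- a $\delta/2$-net of $[-\pi,0]^{\mathcal E}$ that lies in $(-\pi,0)^{\mathcal E}$;
- the points $\mathcal A^{-1}(\sigma W)$, for $W$ in a $\delta/2$-net of $[-1,1]^{\mathcal E}$ made of nondegenerate matrices;
- the points $\mathcal A^{-1}(\sigma W)$, for $W$ in a $\delta/2$-net of the closure of the stable matrices in that cube, made of stable matrices.

This closure contains all the nonnegative matrices in the cube.

Apply Lemma 2 with $c=\sigma M^2\bar Z/\pi$. Take $\ell$ so small that the errors in $\phi$, $\alpha$ and $A/c$ are at most $\delta/2$. Decrease $\ell$ further so that nondegeneracy, and stability where it holds, are preserved at the finitely many points of $\mathcal C$. This gives (a), (b) and (c). Since there are finitely many modes, Proposition 2 applies to all of them for the same small $\epsilon$. ∎

*Proof of the Corollary.* For (i), take $W$ to be the indicator of $\mathcal S$. For (ii), take $a=0$ on $\mathcal S$ and $a=-\pi$ elsewhere.

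For (iii), let $\mu^0$ be a positive left null vector of $L_K$. Given a positive probability vector $\mu$, let $W$ be a small positive multiple of $(\mu_j^0K_{jk}/\mu_j)$. Then $W$ is stable and $\mu^\top L_W=0$. The normalized left null vector depends continuously on a nondegenerate matrix. It remains to take a finite $\delta/2$-net of positive probability vectors, and to apply Theorem 1 with a sufficiently small precision. ∎

### Bounds on the Cost

*Proof of Theorem 2.* (a) Apply Lemma 2 to $\mathcal C=\mathcal A^{-1}(\sigma\mathcal W)$, with $\ell$ a small constant multiple of $\delta$ and $c=\sigma M^2\bar Z/\pi$. The last estimate in (3) gives $B\le TC_0M/\sigma$.

(b) Cover the torus of phase differences by at most $(1+B/\delta)^{n-1}$ cubes of side at most $T\delta/B$. On each cube, the matrix $(K_{jk}H'(x_{jk})/c)$ varies by $O(\delta)$. The approximation property therefore implies

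$$
\operatorname{vol}\mathcal W\le(1+B/\delta)^{n-1}(C\delta)^{|\mathcal E|}.
$$

This gives the bound for small $\delta$.

(c) Up to $o(1)$, the matrix $A/c$ is a function of the $n-1$ differences $\phi_j-\phi_1$ and the $n-1$ angles $2\pi M(\phi_j-\phi_1)/T$. Treat these as independent variables, and cover their range by $O(\delta^{-2(n-1)})$ cubes of side $\delta$.

The sets $x_{jk}\in T\mathbb Z$ cut each cube into at most $2^{|\mathcal E|}$ pieces. On each piece the function varies by $O(\delta)$, uniformly in $M$. For large $M$, the approximation property would thus give

$$
\operatorname{vol}\mathcal W\le C\delta^{|\mathcal E|-2(n-1)}.
$$

This is false for small $\delta$. ∎
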